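# Limits of consistent estimation of optimal solutions of risk averse stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real valued law invariant convex risk measure on $L_p$, $p\in[1,\infty)$, and iid data, sample solutions of a stochastic program with a compact feasible set are known to approach the optimal set. We ask whether any estimator can do more: recover the whole optimal set, converge to one optimal solution, or approach the optimal value from above. For costs that are continuous in the decision and dominated in $L_p$, each of these is possible for all programs if and only if the risk measure is locally continuous with respect to convergence in probability. For a coherent risk measure this means that $p>1$ and the $q$-th powers of the dual densities are uniformly integrable, where $1/p+1/q=1$. If either continuity or domination is dropped, then for every such risk measure there is a program in which all three are impossible.

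**Key Words:** law invariant convex risk measures, stochastic programming, sample average approximation, set estimation, Hausdorff distance, impossibility theorems.

**Mathematics Subject Classification:** Primary: 62G20, 90C15. Secondary: 60F15, 91G70.

## 1 Introduction

A decision computed from data should settle down as the data accumulate. When a stochastic program has several optimal solutions, the usual consistency theorems do not promise this. They allow the computed decision to move forever between distant optimal solutions, and they do not identify the other decisions that are equally good. One may wonder whether this is a defect of the method or a limit on what the data can reveal.

Consider the risk averse problem

$$\min_{x\in\mathcal X}\{g(x):=\rho(G_x)\},\qquad G_x:=G(x,\xi). \tag{1.1}$$

The nonempty compact set $\mathcal X\subset\mathbb R^n$, the cost $G:\mathcal X\times\Xi\to\mathbb R$ and the risk measure $\rho$ are known. The distribution $\mu$ of $\xi$ is unknown, and we observe an iid sample $\xi_1,\xi_2,\dots$ from it. We let $\Xi$ be a Polish space. No continuity in $\xi$ is assumed, so a Borel isomorphism can always make $\xi$ real valued. The optimal value and the optimal set of (1.1) are denoted by $\vartheta^*$ and $\mathfrak S$.

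Let $\mathcal Z:=L_p(0,1)$, $p\in[1,\infty)$, with Lebesgue measure $P$, and let $1/p+1/q=1$. Throughout, $\rho:\mathcal Z\to\mathbb R$ is law invariant and satisfies the following axioms.

(A1) If $Z\ge Z'$, then $\rho(Z)\ge\rho(Z')$.

(A2) $\rho$ is convex.

(A3) $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$.

It is *coherent* [1] if it is also positively homogeneous. Subtracting a constant, we assume $\rho(0)=0$. For a cumulative distribution function (cdf) $F$ we put $\rho(F):=\rho(F^{-1})$. For $f:\Xi\to\mathbb R$ we write $\rho(f)$ for the risk of $f(\xi)$, and $\hat\rho_N(f)$ for the risk of the empirical cdf of $f(\xi_1),\dots,f(\xi_N)$. The sample average approximation (SAA) method minimizes $\hat g_N(x):=\hat\rho_N(G(x,\cdot))$ over $\mathcal X$.

Shapiro [14, Theorem 3.3] proved that with probability one (w.p.1) the SAA optimal value tends to $\vartheta^*$ and the distance from an SAA solution to $\mathfrak S$ tends to zero. On a compact set we use his assumptions in the following form.

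(C1) $G(x,\cdot)\in L_p(\mu)$ for every $x\in\mathcal X$.

(C2) $G$ is Borel, and $G(\cdot,\xi)$ is lower semicontinuous for every $\xi$.

(C3) There is $h\in L_p(\mu)$ such that $\inf_{x\in\mathcal X}G(x,\xi)\ge h(\xi)$ for $\mu$-a.e. $\xi$.

The cost in [14] is defined for all $x\in\mathbb R^n$. Our counterexamples are defined for $x\in[0,1]$ and extend to $\mathbb R$ by projecting $x$ onto that interval.

Our aim is to determine when the conclusion of that theorem can be improved by *any* method. An *estimator* is a sequence of measurable functions of $\xi_1,\dots,\xi_N$ and of an independent auxiliary random variable. Its values are numbers, points of $\mathcal X$, or nonempty compact subsets of $\mathcal X$. It may depend on $\rho$, $G$ and $\mathcal X$, but not on $\mu$. Let $\mathbb D(A,B):=\sup_{a\in A}\operatorname{dist}(a,B)$, and let $\mathbb H(A,B):=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$ be the Hausdorff distance. We consider three improvements, each required for all $\mu$ in a given class.

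(I1) *Recovery of the optimal set:* $\mathbb H(\hat{\mathfrak S}_N,\mathfrak S)\to0$.

(I2) *Convergence of the decision:* $\hat x_N$ converges to a possibly random point of $\mathfrak S$.

(I3) *A consistent upper bound:* $\hat\vartheta_N\to\vartheta^*$, and $\hat\vartheta_N\ge\vartheta^*$ for all large $N$.

In the *strong form* these hold w.p.1. In the *weak form* the convergence is in probability, and the second part of (I3) is replaced by $\liminf_N\Pr(\hat\vartheta_N\ge\vartheta^*)>0$.

The answer involves two further conditions on the program and one on the risk measure.

(C4) $G$ is Borel, and $G(\cdot,\xi)$ is continuous for every $\xi$.

(C5) $\sup_{x\in\mathcal X}|G(x,\cdot)|\in L_p(\mu)$.

(R) Every point of $\mathcal Z$ is the center of a closed ball $B$ of positive radius such that $\rho(Z_k)\to\rho(Z)$ whenever $Z_k,Z\in B$ and $Z_k\to Z$ in probability.

Note that (C4) and (C5) imply (C1)–(C3). Section 2 studies condition (R). In Section 3 we show that (R), (C4) and (C5) together give all three improvements in the strong form. We also show that if any one of these conditions is omitted, there is a program for which no estimator achieves any of the improvements, even in the weak form. Section 4 gives lower bounds for portfolio problems with two assets.

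We use the following facts from [13]. The functional $\rho$ is norm continuous, and for every $Z\in\mathcal Z$ there is a probability density $\zeta\in L_q$ such that

$$\rho(Z+Y)\ge\rho(Z)+\mathbb E[\zeta Y],\qquad Y\in\mathcal Z. \tag{1.2}$$

If $\rho$ is coherent, then $\rho(Z)=\sup_{\zeta\in\mathfrak A}\mathbb E[\zeta Z]$, where $\mathfrak A:=\partial\rho(0)$ is a bounded set of densities in $L_q$. In particular, a coherent $\rho$ is Lipschitz.

## 2 Distribution free error bounds for sample estimates of convex risk measures

In this section we show that (R) gives an asymptotic error bound which can be fixed without knowing $\mu$. We then describe how (R) fails.

**Theorem 2.1** *Suppose that* (R) *holds. Then there are numbers $r_N\ge0$ with $r_N\to0$, depending only on $\rho$ and $p$, with the following property. For every $\mu$ and all Borel functions $f_1,f_2,\dots$ with $\sup_j|f_j|\in L_p(\mu)$, w.p.1*

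$$\max_{j\le N}|\hat\rho_N(f_j)-\rho(f_j)|\le r_N\quad\text{for all large }N. \tag{2.1}$$

**Proof.** Since $\mathcal Z$ is separable, there are balls $B_1,B_2,\dots$ as in (R) whose interiors cover $\mathcal Z$. Let $\mathcal K_l$ be the set of cdfs $F$ with $F^{-1}\in B_1\cup\dots\cup B_l$.

A sequence in $\mathcal K_l$ has bounded $p$-th moments. Hence it has a subsequence $F_k$ which converges weakly to a cdf $F$ and whose quantile functions lie in a single ball $B_i$. Then $F_k^{-1}\to F^{-1}$ a.e. Fatou's lemma gives $F^{-1}\in B_i$, and (R) gives $\rho(F_k)\to\rho(F)$. Thus $\mathcal K_l$ is compact in the Lévy metric and $\rho$ is continuous on it. The Lévy metric does not exceed the uniform one, so

$$\psi_l(\kappa):=\sup\{|\rho(F)-\rho(F')|:F,F'\in\mathcal K_l,\ \|F-F'\|_\infty\le\kappa\}$$

is finite and tends to zero as $\kappa\downarrow0$ (we set $\sup\emptyset:=0$). Choose $l_N\to\infty$ so slowly that $r_N:=\psi_{l_N}(N^{-1/3})\to0$.

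Now fix $\mu$ and $(f_j)$, and put $M:=\sup_j|f_j|$. Let $F_j$ be the cdf of $f_j(\xi)$ and $\hat F_{j,N}$ its empirical counterpart. The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that $\Pr(\|\hat F_{j,N}-F_j\|_\infty>\kappa)\le2e^{-2N\kappa^2}$. Since $\sum_NNe^{-2N^{1/3}}<\infty$, w.p.1

$$\max_{j\le N}\|\hat F_{j,N}-F_j\|_\infty\le N^{-1/3}\quad\text{for all large }N. \tag{2.2}$$

The Law of Large Numbers, applied for each integer $t$, shows that w.p.1

$$\lim_{t\to\infty}\ \sup_N\frac1N\sum_{i=1}^NM(\xi_i)^p\,\mathbf 1_{\{M(\xi_i)>t\}}=0.$$

Fix a realization with both properties, and consider the quantile functions of all the $F_j$ and $\hat F_{j,N}$. The $p$-th powers of their absolute values are uniformly integrable. Any sequence of these quantile functions has an a.e. convergent subsequence, which converges in $\mathcal Z$ by Vitali's theorem. Their closure is therefore compact in $\mathcal Z$ and is covered by finitely many of the $B_i$. So all the $F_j$ and $\hat F_{j,N}$ belong to a single $\mathcal K_l$. Since $l_N\ge l$ for large $N$, (2.2) implies (2.1). ∎

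Convergence of $\hat\rho_N(f)$ without a rate holds for every $\rho$ [14, Theorem 2.1], and has been extended to Orlicz hearts and spaces in [6, 9, 10]. Explicit rates under additional moment assumptions are given in [3]. Weak continuity on sets with uniformly integrable moments is studied in [11]. The role of (R) is that countably many such sets, chosen in advance, suffice for all $\mu$.

To describe the failure of (R) we measure the effect of a very rare loss of small norm. For $Z\in\mathcal Z$ and $\eta>0$ let

$$\delta(Z,\eta):=\inf_{\varepsilon>0}\ \sup\big\{\rho(Z+Y)-\rho(Z):\ Y\ge0,\ \|Y\|_p\le\eta,\ P(Y\ne0)\le\varepsilon\big\}.$$

If $\delta(Z,\eta)>0$ for some $Z$ and all $\eta>0$, then (R) fails at $Z$. We call $\rho$ *sensitive* if $\delta(Z,\eta)>0$ for all $Z$ and all $\eta>0$.

**Proposition 2.1**

(i) *If $p=1$, then $\rho$ is sensitive.*

(ii) *If* (R) *fails, then there is $Z_0\in\mathcal Z$ such that for every $\eta>0$ some $Z$ satisfies $\|Z-Z_0\|_p\le\eta$ and $\delta(Z,\eta)>0$.*

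(iii) *A coherent $\rho$ satisfies* (R) *if and only if $p>1$ and $\{\zeta^q:\zeta\in\mathfrak A\}$ is uniformly integrable.*

**Proof.** (i) Take $\zeta$ from (1.2). The set $\{\zeta\ge1\}$ has positive measure. For a subset $A$ of arbitrarily small positive measure, $Y:=\eta\mathbf 1_A/P(A)$ raises the risk by at least $\eta$.

(ii) By (i) we may assume $p>1$. Suppose that (R) fails at $Z_0$. Then there are $Z_k,Z$ within distance $\eta/2$ of $Z_0$ such that $Z_k\to Z$ in probability and $\rho(Z_k)\not\to\rho(Z)$. Being bounded in $L_p$, the sequence $Z_k$ converges weakly to $Z$, so $\liminf_k\rho(Z_k)\ge\rho(Z)$ by (1.2). Passing to a subsequence, we have $\rho(Z_k)\ge\rho(Z)+c$ for some $c>0$.

Choose positive $\gamma_k\to0$ with $P(Z_k-Z>\gamma_k)\to0$, and let $Y_k:=(Z_k-Z)\mathbf 1_{\{Z_k-Z>\gamma_k\}}$. Then $\|Y_k\|_p\le\eta$ and $Z_k\le Z+Y_k+\gamma_k$. By (A1) and (A3), $\rho(Z+Y_k)\ge\rho(Z)+c-\gamma_k$. Hence $\delta(Z,\eta)\ge c$.

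(iii) Again we may assume $p>1$. For every $\gamma>0$,

$$|\rho(Z_k)-\rho(Z)|\le\gamma+\|Z_k-Z\|_p\sup_{\zeta\in\mathfrak A}\|\zeta\mathbf 1_{\{|Z_k-Z|>\gamma\}}\|_q .$$

So uniform integrability implies (R). If it fails, there are $c>0$, $\zeta_k\in\mathfrak A$ and sets $A_k$ with $P(A_k)\to0$ and $\|\zeta_k\mathbf 1_{A_k}\|_q\ge c$. Let $Y_k$ be the positive multiple of $\zeta_k^{q-1}\mathbf 1_{A_k}$ with norm $\eta$. Then $\rho(Y_k)\ge\mathbb E[\zeta_kY_k]\ge c\eta$. Thus $\delta(0,\eta)\ge c\eta$ for all $\eta$, and (R) fails. ∎

**Example 2.1** Let $p>1$ and $\rho(F)=\int_0^1\sigma(t)F^{-1}(t)\,dt$, where $\sigma\in L_q$ is a nondecreasing density. This includes the expectation and the Average Value-at-Risk. If $Y\ge0$ is supported on a set $A$ with $P(A)\le\varepsilon$, then $\rho(Y)\le\|\sigma\mathbf 1_{(1-\varepsilon,1)}\|_q\|Y\|_p$. Hence $\|\zeta\mathbf 1_A\|_q\le\|\sigma\mathbf 1_{(1-\varepsilon,1)}\|_q$ for all $\zeta\in\mathfrak A$, and (R) holds.

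**Example 2.2** Consider the mean–semideviation $\rho(Z)=\mathbb E[Z]+c\|(Z-\mathbb E[Z])_+\|_r$, with $c\in(0,1]$ and $1\le r\le p$. If $r<p$, then (R) holds, since a bounded sequence in $L_p$ that converges in probability converges in $L_r$.

If $r=p$, then $\rho$ is sensitive. To check this for $p>1$, take $Y_k:=\eta P(A_k)^{-1/p}\mathbf 1_{A_k}$ with $P(A_k)\downarrow0$. Then $\mathbb E[Y_k]\to0$, and $(Z+Y_k-\mathbb E[Z+Y_k])_+$ differs from $(Z-\mathbb E[Z])_+\mathbf 1_{A_k^c}+Y_k$ by a term that tends to zero in $L_p$. With $a:=\|(Z-\mathbb E[Z])_+\|_p$ we obtain $\delta(Z,\eta)\ge c[(a^p+\eta^p)^{1/p}-a]>0$.

## 3 Estimation of optimal sets of risk averse stochastic programs

We begin with the positive result. Fix a sequence $x_1,x_2,\dots$ dense in $\mathcal X$, and a continuous map $\pi$ from the Cantor set $C\subset[0,1]$ onto $\mathcal X$. With $r_N$ from Theorem 2.1, define

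$$\hat\vartheta_N:=\min_{j\le N}\hat g_N(x_j)+r_N,\qquad \hat{\mathfrak S}_N:=\{x\in\mathcal X:\hat g_N(x)\le\hat\vartheta_N+r_N\},\qquad \hat x_N:=\pi\big(\min\pi^{-1}(\hat{\mathfrak S}_N)\big). \tag{3.1}$$

Under (C4), $\hat g_N$ is continuous in $x$ and measurable in the data. So these estimators are measurable, and $\hat{\mathfrak S}_N$ is nonempty and compact.

**Theorem 3.1** *Suppose that* (R) *and* (C4) *hold. Then the estimators* (3.1) *achieve* (I1), (I2) *and* (I3) *in the strong form for every $\mu$ satisfying* (C5). *The limit of $\hat x_N$ is nonrandom.*

**Proof.** By dominated convergence, $g$ is continuous. Theorem 2.1 with $f_j=G(x_j,\cdot)$ shows that w.p.1, for large $N$,

$$\min_{j\le N}g(x_j)\le\hat\vartheta_N\le\min_{j\le N}g(x_j)+2r_N .$$

This proves (I3).

Fix $x\in\mathfrak S$ and apply Theorem 2.1 to the constant sequence $G(x,\cdot)$. W.p.1 we have $\hat g_N(x)\le\vartheta^*+r_N\le\hat\vartheta_N+r_N$ for large $N$. Thus

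$$\text{for each }x\in\mathfrak S,\ \text{w.p.1},\quad x\in\hat{\mathfrak S}_N\ \text{ for all large }N. \tag{3.2}$$

Applying (3.2) to a countable dense subset of the compact set $\mathfrak S$ gives $\mathbb D(\mathfrak S,\hat{\mathfrak S}_N)\to0$ w.p.1.

For the other direction we use local infima, as in the proof of [14, Theorem 3.1]. For each nonempty $O$ in a countable base of $\mathcal X$, let $L_O(\xi):=\inf_{x\in O}G(x,\xi)$. W.p.1, $\hat\rho_N(L_O)\to\rho(L_O)$ for all these $O$. Suppose that points $y_N\in\hat{\mathfrak S}_N$ converge to $y$ along a subsequence. If $y\in O$, then eventually along this subsequence

$$\hat\rho_N(L_O)\le\hat g_N(y_N)\le\hat\vartheta_N+r_N .$$

So $\rho(L_O)\le\vartheta^*$. As $O$ shrinks to $y$, we have $L_O\to G(y,\cdot)$ in $L_p(\mu)$, and hence $y\in\mathfrak S$. By compactness, $\mathbb D(\hat{\mathfrak S}_N,\mathfrak S)\to0$. This proves (I1).

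Finally, let $c^*:=\min\pi^{-1}(\mathfrak S)$ and $\hat c_N:=\min\pi^{-1}(\hat{\mathfrak S}_N)$. By (3.2), w.p.1 $\hat c_N\le c^*$ for large $N$. By the preceding paragraph, every cluster point of $\hat c_N$ lies in $\pi^{-1}(\mathfrak S)$ and so is at least $c^*$. Therefore $\hat x_N\to\pi(c^*)\in\mathfrak S$. ∎

Estimating a set of minimizers by a slowly shrinking level set is a known idea; see Chernozhukov, Hong and Tamer [5] and, for Fréchet means, Blanchard and Jaffe [4]. Those results rest on a rate of convergence of the sample objective. In (3.1) the level is computed from only $N$ fixed points, so no Lipschitz or entropy condition is needed.

We turn to lower bounds. Given a class $\mathfrak M$ of distributions, call a set estimator *consistent* if $\mathbb D(\hat{\mathfrak S}_N,\mathfrak S)\to0$ in probability for every $\mu\in\mathfrak M$. Point estimators are treated as singletons. Call a value estimator *consistent* if $\hat\vartheta_N\to\vartheta^*$ in probability for every $\mu\in\mathfrak M$. For programs with $\{0,1\}\subset\mathcal X\subset[0,1]$, consider the following statements.

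(U1) For every consistent set estimator there are $\mu\in\mathfrak M$ with $\{0,1\}\subset\mathfrak S$ and nonrandom $N_1<N_2<\cdots$ such that, w.p.1, $\hat{\mathfrak S}_{N_j}$ converges in the Hausdorff distance to $\{0\}$ along odd $j$ and to $\{1\}$ along even $j$.

(U2) For every consistent value estimator there are $\mu\in\mathfrak M$ and nonrandom $N_1<N_2<\cdots$ such that, w.p.1, $\hat\vartheta_{N_j}<\vartheta^*$ for all large $j$.

Statement (U1) excludes the weak forms of (I1) and (I2), and (U2) excludes the weak form of (I3). In both, $\mu$ is one fixed distribution that does not change with the sample size.

**Theorem 3.2** *In each of the following cases there are a program on $\mathcal X=[0,1]$ and a class $\mathfrak M$ such that* (C1)–(C3) *hold for all $\mu\in\mathfrak M$, both* (U1) *and* (U2) *hold, and the listed additional properties hold.*

(a) *$\rho$ does not satisfy* (R). *Here* (C4) *and* (C5) *hold, and the $L_p$ norm in* (C5) *is bounded uniformly over $\mathfrak M$.*

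(b) *$\rho$ is arbitrary. Here* (C4) *holds, $\inf_xG(x,\xi)\ge-1$ w.p.1, each $G_x$ is bounded, and $g$ is continuous.*

(c) *$\rho$ is arbitrary. Here $|G|\le1$, so* (C5) *holds.*

*In* (a) *and* (b) *one can take $\Xi=C[0,1]$ and $G(x,\xi)=\xi(x)$.*

The objectives we construct have a sequence of dips that approach $0$ and $1$ alternately. A consistent estimator must eventually move to the deepest dip. We then fill that dip by a change of $\mu$ which cannot yet be detected, and repeat. The following lemma isolates the induction.

Let $m=(m_1,m_2,\dots)$ denote a strictly increasing sequence of positive integers, of length $|m|\in\{0,1,\dots,\infty\}$. Write $m[j]:=(m_1,\dots,m_{j-1})$. Suppose that for each $m$ we have distributions $\mu_m^\theta$ depending measurably on a parameter $\theta$. Let $\mathbf P_m$ describe the experiment in which $\theta$ is drawn from a fixed prior and then an iid sample is drawn from $\mu_m^\theta$. The parameter is used only in case (c), and is omitted elsewhere. An *$N$-event* is an event determined by $\xi_1,\dots,\xi_N$ and the auxiliary random variable.

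**Lemma 3.1** *Suppose that for every infinite $m$, all $j,N$ and every $N$-event $A$,*

$$|\mathbf P_m(A)-\mathbf P_{m[j]}(A)|\le N^2\sum_{i\ge j}2^{-m_i}. \tag{3.3}$$

*Let $A_{j,N}$ be $N$-events such that $\lim_N\mathbf P_m(A_{j,N})=1$ whenever $|m|=j-1$. Then there are an infinite $m$, a value of $\theta$ and integers $N_1<N_2<\cdots$ such that, for a sample from $\mu_m^\theta$, w.p.1 the event $A_{j,N_j}$ occurs for all large $j$.*

**Proof.** Put $N_0=m_0=0$. Given $m[j]$, choose $N_j>N_{j-1}$ with $\mathbf P_{m[j]}(A_{j,N_j})\ge1-2^{-j}$. Then choose $m_j>m_{j-1}$ with $N_j^22^{-m_j}\le2^{-j}$. For the resulting infinite sequence, (3.3) gives

$$1-\mathbf P_m(A_{j,N_j})\le2^{-j}+\sum_{i\ge j}N_i^22^{-m_i}\le3\cdot2^{-j}.$$

The Borel–Cantelli lemma and Fubini's theorem give the assertion for almost every $\theta$. ∎

**Proof of Theorem 3.2.** Let $I_j:=(2^{-j-1},2^{-j})$ for odd $j$, and $I_j:=(1-2^{-j},1-2^{-j-1})$ for even $j$. These intervals are disjoint. In each case we construct distributions that satisfy (3.3) and

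$$\begin{aligned}&\vartheta^*<0\ \text{ and }\ \mathfrak S\subset I_j&&\text{if }|m|=j-1,\\ &\vartheta^*=0\ \text{ and }\ \{0,1\}\subset\mathfrak S&&\text{if }|m|=\infty.\end{aligned} \tag{3.4}$$

We let $\mathfrak M$ consist of all of them. In the first line of (3.4), $\mathfrak S$ will lie in a compact subset of $I_j$. So for a consistent set estimator, Lemma 3.1 applies to $A_{j,N}:=\{\hat{\mathfrak S}_N\subset I_j\}$, by bounded convergence in $\theta$. This gives (U1). For a consistent value estimator it applies to $A_{j,N}:=\{\hat\vartheta_N<0\}$ and gives (U2).

*Case* (a). Choose continuous functions $e_j,h_j:[0,1]\to[0,1]$, with supports in $I_j$, such that $\max e_j=1$ and $h_j=1$ wherever $e_j>0$.

By Proposition 2.1(ii) there are $Z_0,Z_1,\dots$ with $\|Z_j-Z_0\|_p\le2^{-j}$ and $\delta(Z_j,2^{-j})>0$ for $j\ge1$. Choose $1\ge\delta_1>\delta_2>\cdots$ tending to zero, with $\delta_j<\delta(Z_j,2^{-j})$. By the definition of $\delta(\cdot,\cdot)$, and scaling down if necessary, for all $j,k\ge1$ there is $Y_{j,k}\ge0$ with $\|Y_{j,k}\|_p\le2^{-j}$ and

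$$P(Y_{j,k}\ne0)\le2^{-k},\qquad\rho(Z_j+Y_{j,k})=\rho(Z_j)+\delta_j. \tag{3.5}$$

Put $W_x:=Z_0+\sum_jh_j(x)(Z_j-Z_0)$. Since $\sum_j|Z_j-Z_0|\in\mathcal Z$, the map $x\mapsto W_x$ is continuous both w.p.1 and in $\mathcal Z$. Define

$$V^m(x):=W_x-\rho(W_x)-\sum_{j\ge1}\delta_je_j(x)+\sum_{j\le|m|}h_j(x)Y_{j,m_j}. \tag{3.6}$$

By the Borel–Cantelli lemma, w.p.1 only finitely many $Y_{j,m_j}$ are nonzero. Thus $V^m$ is a random element of $C[0,1]$. Let $\mu_m$ be its distribution, and let $G(x,\xi):=\xi(x)$. Then (C4) holds. So does (C5), because

$$\big\|\max_x|V^m(x)|\big\|_p\le\|Z_0\|_p+\max_x|\rho(W_x)|+3.$$

For infinite $m$, the functions $V^m$ and $V^{m[j]}$ differ with probability at most $\sum_{i\ge j}2^{-m_i}$. Coupling the two samples gives (3.3).

The objective $g(x)=\rho(V^m(x))$ behaves as follows.

- If $x\notin\bigcup_iI_i$, then $g(x)=0$.
- If $x\in I_i$ and $i>|m|$, then $g(x)=-\delta_ie_i(x)$.
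- If $x\in I_i$, $i\le|m|$ and $e_i(x)=0$, then $g(x)\ge0$ by (A1).
- If $x\in I_i$, $i\le|m|$ and $e_i(x)>0$, then $h_i(x)=1$ and $W_x=Z_i$. By (3.5), $g(x)=\delta_i(1-e_i(x))\ge0$.

Since the $\delta_i$ are strictly decreasing, for $|m|=j-1$ we have $\vartheta^*=-\delta_j$ and $\mathfrak S=\{e_j=1\}$. For infinite $m$ we have $g\ge0$ and $g(0)=g(1)=0$. This is (3.4).

*Case* (b). Take $Z_j=Z_0=0$ and $\delta_j=2^{-j}$. Let $\zeta$ satisfy (1.2) at $Z=0$, and choose $A_k\subset\{\zeta\ge1\}$ with $0<P(A_k)\le2^{-k}$. Then $\rho(t\mathbf 1_{A_k})\ge tP(A_k)$ for $t\ge0$. So some multiple $Y_{j,k}$ of $\mathbf 1_{A_k}$ satisfies (3.5), though its norm may be large.

Define $V^m$ by (3.6). The proofs of (C4), (3.3) and (3.4) did not use the norms of the $Y_{j,k}$, so they remain valid. Moreover $V^m\ge-1$ and each $V^m(x)$ is bounded, which gives (C1) and (C3). On the closure of $I_j$ the function $g$ is continuous, vanishes at the end points and satisfies $|g|\le\delta_j$. Hence $g$ is continuous on $[0,1]$.

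*Case* (c). Let $\beta$ be the indicator of a set of measure $1/2$, and put $\delta_j:=\rho(2^{-j}\beta)$. Apply (1.2) at $Z=0$ to $2^{-j}\beta$ and to $2^{-j}(1-\beta)$, and add. By law invariance this gives $\delta_j\ge2^{-j-1}$. Also $\delta_j\le2^{-j}$ by (A1) and (A3), and $\delta_{j+1}\le\delta_j/2$ by (A2).

Let $D_j\subset I_j$ be a homeomorphic copy of $\{0,1\}^{\mathbb N}$, and identify $x\in D_j$ with a binary sequence $x(1),x(2),\dots$. An observation is an array $\xi=(u_{jk},b_{jk})_{j,k\ge1}$ of positions $u_{jk}\in\{2^k,\dots,2^{k+1}-1\}$ and bits $b_{jk}\in\{0,1\}$. The space $\Xi$ of such arrays carries the product topology. Define

$$G(x,\xi):=\begin{cases}2^{-j}\,\mathbf 1\{x(u_{jk})\ne b_{jk}\text{ for some }k\}-\delta_j,&x\in D_j,\\0,&x\in\{0,1\},\\1,&\text{otherwise.}\end{cases}$$

The set $D:=\{0,1\}\cup\bigcup_jD_j$ is closed, and each $D_j$ is open in $D$. On $D_j\times\Xi$ the indicator is that of an open set, and $|G|\le2^{-j}$. It follows that $G$ is jointly lower semicontinuous and $|G|\le1$. In particular, (C1)–(C3) hold.

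The parameter is $\theta=(\theta_1,\theta_2,\dots)$ with $\theta_j\in\{0,1\}^{\mathbb N}$. Under the prior, all its bits are independent and fair. Under $\mu_m^\theta$, the positions are independent and uniform, and $b_{jk}=\theta_j(u_{jk})$, with one exception: for each $j\le|m|$, the bit $b_{j,m_j}$ is a fresh independent fair bit.

If $i>|m|$, the minimum of $g$ over $D_i$ is $-\delta_i$, attained at $x=\theta_i$. If $i\le|m|$, every $x\in D_i$ disagrees with the fresh bit with probability $1/2$. Then $g(x)\ge\rho(2^{-i}\beta)-\delta_i=0$. This proves (3.4), with $\mathfrak S\subset D_j$ when $|m|=j-1$.

To verify (3.3), condition on all positions in the first $N$ observations. They have the same distribution under $\mathbf P_m$ and $\mathbf P_{m[j]}$. Suppose that for each $i\ge j$ the $N$ observed values of $u_{i,m_i}$ are distinct. Different entries of the array read disjoint sets of coordinates of $\theta$. So in both experiments the bits in the entries $(i,m_i)$, $i\ge j$, are independent, fair, and independent of all the other bits. The other bits have the same conditional distribution in both experiments. Finally, the supposition fails with probability at most $N^2\sum_{i\ge j}2^{-m_i}$. This proves (3.3). ∎

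Theorems 3.1 and 3.2(a), together with Proposition 2.1, give the following characterization.

**Theorem 3.3** *For a law invariant convex risk measure $\rho:L_p\to\mathbb R$, $p\in[1,\infty)$, the following are equivalent.*

(i) *Condition* (R) *holds.*

(ii) *For every program satisfying* (C4), *there are estimators that achieve* (I1), (I2) *and* (I3) *in the strong form for all $\mu$ satisfying* (C5).

(iii) *For the program $G(x,\xi)=\xi(x)$ on $[0,1]\times C[0,1]$, there is an estimator that achieves one of* (I1), (I2), (I3) *in the weak form for all $\mu$ satisfying* (C5).

*These statements are false whenever $p=1$. For coherent $\rho$ and $p>1$, they hold exactly when $\{\zeta^q:\zeta\in\mathfrak A\}$ is uniformly integrable.*

For example, with continuous costs dominated in $L_2$, the optimal set can always be recovered for the expectation and for the Average Value-at-Risk. It cannot always be recovered for the mean–semideviation of order two.

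The use of rare large values to defeat inference goes back to Bahadur and Savage [2], who considered procedures valid uniformly over distributions. The closest earlier work on errors at a fixed distribution is that of Dembo and Peres [7]. They characterized the hypotheses about a mean that can be decided with finitely many errors, and found that the answer changes between $p=1$ and $p>1$. Lemma 3.1 is a diagonal argument of a familiar kind, and the random bits in case (c) are the standard device for lower bounds in classification [8, Chapter 7]. To our knowledge, the characterization by (R) and the lower bounds of Theorem 3.2 are new.

## 4 Lower bounds for portfolio problems with two assets

The programs in Theorem 3.2 were designed to cover every risk measure. For particular risk measures the same obstruction appears with the linear cost

$$G(x,\xi):=(1-x)\xi^0+x\xi^1,\qquad\xi=(\xi^0,\xi^1)\in\mathbb R^2. \tag{4.1}$$

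In this section $\mathfrak M$ is the class of distributions with $\mathbb E\|\xi\|^p<\infty$, so (C4) and (C5) hold. Recall that every $\rho$ on $L_1$ is sensitive, as is the mean–semideviation of order $p$ on $L_p$.

**Theorem 4.1** *Suppose that $\rho$ is sensitive, and consider the cost* (4.1).

(a) *For $\mathcal X=\{0,1\}$, statement* (U1) *holds.*

(b) *Let $\rho$ be coherent and $\mathcal X=[0,1]$, and restrict $\mathfrak M$ to distributions with $\xi^0=0$. For every consistent set estimator there are $\mu\in\mathfrak M$ with $\mathfrak S=[0,1]$ and $N_1<N_2<\cdots$ such that $\hat{\mathfrak S}_{N_j}\to\{1\}$ w.p.1. In particular, no estimator converges in probability, for all $\mu\in\mathfrak M$, to the optimal set or to the optimal solution of least norm.*

**Proof.** (a) We define a pair of random variables for each finite $m$, by recursion on its length. When $|m|=j-1$, let $Z$ denote the coordinate $\xi^0$ if $j$ is odd and $\xi^1$ if $j$ is even. Let $Z'$ be the other coordinate. We maintain

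$$0<\rho(Z')-\rho(Z)<\min\{\delta(Z,2^{-j}),2^{-j}\}. \tag{4.2}$$

For $j=1$, take $\xi^0=0$ and let $\xi^1$ be a small positive constant.

Given $m_j$, by (4.2) there is $Y\ge0$ with $\|Y\|_p\le2^{-j}$, $P(Y\ne0)\le2^{-m_j}$ and $\rho(Z+Y)>\rho(Z')$. Scaling $Y$ down, we can arrange that

$$0<\rho(Z+Y)-\rho(Z')<\min\{\delta(Z',2^{-j-1}),2^{-j-1}\}.$$

Replace $Z$ by $Z+Y$. Then (4.2) holds for $j+1$, with the roles of the coordinates exchanged.

For infinite $m$ both coordinates converge in $\mathcal Z$, and their limits have equal risk. Let $\mu_m$ be the distribution of the pair associated with $m$. The bounds on the supports give (3.3). When $|m|=j-1$, the optimal set is $\{0\}$ for odd $j$ and $\{1\}$ for even $j$. Apply Lemma 3.1 to the events that $\hat{\mathfrak S}_N$ equals this singleton.

(b) Write $Z=\xi^1$, so that $g(x)=x\rho(Z)$. When $|m|=j-1$ we now maintain

$$0<-\rho(Z)<\min\{\delta(Z,2^{-j}),2^{-j}\}. \tag{4.3}$$

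Since $\delta(\cdot,\eta)$ is unchanged by adding constants, we can start with a negative constant close to zero.

Given $m_j$, choose $Y$ with the same norm and support bounds as in (a), and with $\rho(Z+Y)>0$. Let $t_0\in(0,1)$ be the first zero of $t\mapsto\rho(Z+tY)$ on $[0,1]$. Since $\rho$ is Lipschitz, so is $\delta(\cdot,2^{-j-1})$, and the latter is positive at $Z+t_0Y$. Hence, for $t$ slightly smaller than $t_0$, the variable $Z+tY$ satisfies (4.3) for $j+1$. Replace $Z$ by it.

Again (3.3) holds. For finite $m$ we have $\mathfrak S=\{1\}$. For infinite $m$ the limit has zero risk, so $\mathfrak S=[0,1]$. Apply Lemma 3.1 to the events $\{\hat{\mathfrak S}_N\subset(1-2^{-j},1]\}$. ∎

For the expectation and $p=1$, part (b) is essentially contained in [7]. Part (b) does not exclude convergence to *some* optimal solution of a convex program. We now show that this can also be impossible, for every $p$.

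Let $\Phi$ be the piecewise linear interpolation of $z^p$ at the nodes $0,1,4,4^2,\dots$. Let $\|Y\|_\Phi:=\inf\{\lambda>0:\mathbb E[\Phi(|Y|/\lambda)]\le1\}$, and put

$$\rho(Z):=\mathbb E[Z]+\|(Z-\mathbb E[Z])_+\|_\Phi . \tag{4.4}$$

Since $\Phi(z)\le z+4^pz^p$, this functional is finite on $L_p$. It is law invariant and sublinear, and it satisfies (A3). If $Z\le0$, then $(Z-\mathbb E[Z])_+\le-\mathbb E[Z]$, and $\|1\|_\Phi=1$ gives $\rho(Z)\le0$. By subadditivity (A1) follows, so $\rho$ is coherent.

**Theorem 4.2** *Let $p\in[1,\infty)$. For the risk measure* (4.4), *the cost* (4.1) *and $\mathcal X=[0,1]$, statement* (U1) *holds, with a distribution for which $\mathfrak S=[0,1]$.*

**Proof.** Put $c:=1/\Phi(2)\le1/2$. Define weights $w_0:=c$ and $w_i:=c\,2^{-i}/3$ for $i\ge1$. Define affine functions with values in $[2,3]$ by

$$a_0(x):=2+x/9,\qquad a_i(x):=3-x\ \ (i\text{ odd}),\qquad a_i(x):=2+x\ \ (i\ge2\text{ even}).$$

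Given $m$, set $k_0:=1$ and $k_i:=m_i$ for $i\ge1$. For each $0\le i\le|m|$, let $\mu_m$ give mass $w_i4^{-pk_i}$ to each of the two points $\pm4^{k_i}(a_i(0),a_i(1))$. These masses sum to at most $1/3$, and the remaining mass is placed at the origin. Both coordinates have $p$-th absolute moment at most $2\cdot3^p\sum_iw_i$. Since $2w_i4^{-pm_i}\le2^{-m_i}$, (3.3) holds.

By symmetry $\mathbb E[G_x]=0$, so $g(x)=\|(G_x)_+\|_\Phi$. With sums over $0\le i\le|m|$, put

$$w:=\sum_iw_i\in[c,4c/3],\qquad a(x):=w^{-1}\sum_iw_ia_i(x)\in[2,3].$$

The function $\Phi$ is affine on $[1,4]$, and $\Phi(4^kz)=4^{pk}\Phi(z)$ for $z\ge1$. Hence, for $\lambda\in[1,2]$,

$$\mathbb E\big[\Phi((G_x)_+/\lambda)\big]=\sum_iw_i\Phi(a_i(x)/\lambda)=w\,\Phi(a(x)/\lambda).$$

At $\lambda=1$ this is at least $c\,\Phi(2)=1$. At $\lambda=2$ it is at most $(4c/3)\Phi(3/2)$, which is at most $c\,\Phi(2)=1$ by convexity. Therefore $g(x)\in[1,2]$ and

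$$g(x)=a(x)/\Phi^{-1}(1/w).$$

When $|m|=j-1$, the slope of the affine function $w\,a(\cdot)$ is

$$\frac c9+\frac c3\sum_{i=1}^{j-1}\Big(-\frac12\Big)^i=\frac c9\Big(-\frac12\Big)^{j-1}.$$

So $\mathfrak S=\{0\}$ for odd $j$ and $\mathfrak S=\{1\}$ for even $j$. For infinite $m$ the slope is zero and $\mathfrak S=[0,1]$. Apply Lemma 3.1 to the events that $\hat{\mathfrak S}_N$ lies within distance $2^{-j}$ of the corresponding end point. ∎

Thus convexity of the cost, as assumed in [14, Theorem 3.2], does not by itself make a convergent decision rule possible. Theorem 3.3 concerns the class of all continuous dominated programs. We have not determined exactly which risk measures permit (I1) or (I2) on the smaller class of convex programs.
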